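\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Corrected Krasulina Estimator]{Dimension-Free Convergence Rate of a Corrected Krasulina Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PCA, online updating, eigenvalue, bias correction, rate of convergence, efficiency}

\begin{abstract}
Krasulina's scheme estimates an extreme eigenvalue of a $d\times d$ matrix $\Sigma$ in one pass over i.i.d.\ matrices with mean $\Sigma$, using $O(d)$ space. The eigenvalue is usually read off a Rayleigh quotient, which has a bias of order $d/n$ even for the best eigenvector estimator. We remove this bias by using inner products of iterates that are far apart in time. Assuming only second moments, we prove an error bound that holds for every spectrum. It is of order $n^{-1/2}$, with no dimension factor, as soon as the gap to the next distinct eigenvalue exceeds the detection threshold by a logarithmic factor. We also show that the corrected estimator is asymptotically as accurate as an oracle that knows the eigenvectors, and we extend this to the other eigenvalues. For well-conditioned normal data with a fixed gap, it is efficient whenever $d\log n=o(n)$, whereas offline PCA loses the rate $n^{-1/2}$ once $d\gg\sqrt n$.
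\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) describes a distribution by the eigenvectors of its covariance matrix and by the variances along them. Let $A_1,A_2,\dots$ be i.i.d.\ symmetric $d\times d$ matrices, $d\ge2$, with $\E\|A_1\|^2<\infty$ and unknown mean $\Sigma$. The main example is $A_k=X_kX_k^T$ for centered random vectors $X_k$. This paper is about estimating the eigenvalues of $\Sigma$. Two noise levels will appear:
\begin{equation}\label{noise}
\tau^2=\sup_{\|x\|=\|y\|=1}\E\ip{A_1x}{y}^2,\qquad
\sigma^2=\sup_{\|x\|=1}\E\|A_1x\|^2=\|\E A_1^2\|.
\end{equation}
They satisfy $\|\Sigma\|\le\tau\le\sigma\le\sqrt d\,\tau$ and $\sigma^2\le\E\|A_1\|^2$. For standard normal $X_k$, the quantities $\tau^2$, $\sigma^2$ and $\E\|A_1\|^2$ have orders $1$, $d$ and $d^2$.

In the offline setting, an isolated sample eigenvalue has a bias of order $d/n$ \cite{paul}, which dominates the random error when $d\gg\sqrt n$. In spiked models the bias has an explicit form and can be subtracted. For general covariances one uses higher-order bias reduction. Koltchinskii \cite{kolt} estimates smooth functionals of a Gaussian covariance efficiently when the effective rank $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ is at most $n^\alpha$, $\alpha<1$. Chang and Kuchibhotla \cite{ck} reach $d\log^2n=o(n)$ under fourth moments, for precision matrix functionals and regression coefficients. These methods work with $d\times d$ matrices or with the stored sample.

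Online schemes keep only a few vectors. Write
\[
\Sigma=\sum_{j=1}^d\lambda_j\theta_j\theta_j^T,\qquad\lambda_1\le\dots\le\lambda_d,
\]
with orthonormal $\theta_j$. Krasulina's scheme \cite{kras} for $\lambda_1$ and $\theta_1$ is
\begin{equation}\label{kras}
V_k=V_{k-1}-\gamma_k\xi_k,\qquad
\xi_k=A_kV_{k-1}-\rho_kV_{k-1},\qquad
\rho_k=\frac{\ip{A_kV_{k-1}}{V_{k-1}}}{\|V_{k-1}\|^2}.
\end{equation}
Oja and Karhunen \cite{ok} studied a closely related scheme, and estimated the eigenvalue by a running average of the Rayleigh quotients $\rho_k$.

For \eqref{kras} with $g=\lambda_2-\lambda_1>0$, the main theorem of Chen \cite{chen} states the asymptotic rate
\begin{equation}\label{chenrate}
\frac{\|\Sigma\|}{\sqrt n}\Big(\sqrt{\E\|A_1\|^2}\vee\|\Sigma\|\Big)
\end{equation}
for the eigenvalue, and this rate divided by $g$ for the alignment loss $1-\ip{V_n}{\theta_1}^2/\|V_n\|^2$. For normal data, \eqref{chenrate} is of order $\|\Sigma\|\tr(\Sigma)/\sqrt n$. The eigenvalue estimator written in \cite{chen} is a Rayleigh quotient of the single matrix $A_n$, and is not consistent in general. The argument there concerns the unobserved quantity $\ip{\Sigma V_n}{V_n}/\|V_n\|^2$.

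The eigenvector part of the problem is now well understood. The rate $1/n$ is due to \cite{bdf}, and near-optimal finite-sample bounds for Oja's scheme are in \cite{jain,azl,hnw}. Averaging is studied in \cite{prs}, and inference for eigenvectors in \cite{kps,xl}.

For the eigenvalue, the best online guarantees we know come from evaluating a Rayleigh quotient at an estimated eigenvector. Gu, Kumar, Tian and Yang \cite{gkty} recently bounded the error of this quotient by $\sigma/\sqrt n$, up to logarithms, with second moments only and no gap. With a gap, the eigenvector bounds above give an error of order $d/n$ in the normal example. This approach cannot do better: for \emph{every} eigenvector estimator, the Rayleigh quotient has worst-case error at least of order $d/n$ (Proposition \ref{prop:lower}).

In this paper we pass this barrier, keeping the update \eqref{kras} and the moment assumption of \cite{chen}. The bias of the averaged Rayleigh quotient turns out to be observable. It is the exponential growth rate of $\ip{V_m}{V_k}$ in $k$, where $V_m$ is a stored early iterate. Subtracting it gives two results.
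\begin{itemize}
\item Theorem \ref{thm:free} holds for every spectrum and is non-asymptotic. Its bound is $\tau/\sqrt n$ plus the width of the cluster of eigenvalues within about $\sigma\log d/\sqrt n$ of $\lambda_1$. The second term is zero for an isolated eigenvalue of any multiplicity.
\item Theorem \ref{thm:eff} shows that, under a gap, the corrected estimator agrees up to $O(n^{-2/3})$ with an oracle that knows the eigenvectors. It also covers eigenvalues other than the extreme ones, a case left open in \cite{chen}.
\end{itemize}

Several ingredients come from earlier work. Reading an eigenvalue from the growth of a linear functional of a random power iteration is the idea of the growth and projected estimators of quantum Monte Carlo \cite{nu,lw}. Lim and Weare \cite{lw} stress that inner products can be accurate when the iterate is not; they study random compression of the iterates of a given matrix. Inner products of independent eigenvector estimates are used for offline bias correction in \cite{kln}. In the proofs we use the recursion for $\ip{V_k}{\theta_1}$ from \cite{kras,chen}, second-moment matrix recursions as in \cite{jain}, the subspace coordinates of \cite{azl,hnw}, and slowly decreasing steps with averaging as in \cite{pj}.

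\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The starting point $V_0$ has i.i.d.\ $N(0,1)$ entries and is independent of the data. We put $\F_k=\sigma(V_0,A_1,\dots,A_k)$, $\E_k=\E[\,\cdot\,|\F_k]$ and $\E[Y;\Omega]=\E[Y1_\Omega]$. The letters $C,c$ denote positive absolute constants, and $C$ may change from line to line. We assume $\tau>0$. Everywhere, $\tau$ and $\sigma$ may be replaced by upper bounds that satisfy $\tau\le\sigma\le\sqrt d\,\tau$. An estimator whose formula is undefined is set to $0$.

\section{Main Results}

Fix $\delta\in(0,1/16]$ and $n=3m$. Run \eqref{kras} with the constant step $\gamma=\delta^{3/2}/(\sigma\sqrt n)$, and compute
\begin{equation}\label{nuhat}
\hat\nu=\frac1{m\gamma}\log\left|\frac{\ip{V_m}{V_{3m}}}{\ip{V_m}{V_{2m}}}\right|.
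\end{equation}
Let $\hat\nu_*$ be the point of $[0,2/(\delta m\gamma)]$ nearest to $\hat\nu$. The corrected estimator is
\begin{equation}\label{est1}
\hat\lambda=\frac1m\sum_{k=2m+1}^{3m}\rho_k-\hat\nu_*.
\end{equation}
It stores one more vector than Krasulina's scheme. For $h\ge0$ define
\[
\omega(h)=\max\{\lambda_j-\lambda_1:\ \lambda_j-\lambda_1\le h\}.
\]

\begin{theorem}\label{thm:free}
For every $\Sigma$ and every $m\ge1$, with probability at least $1-15\delta$,
\[
|\hat\lambda-\lambda_1|\le\frac{100\,\tau}{\sqrt{\delta n}}+\frac9\delta\,\omega(h),
\qquad\text{where}\quad h=\frac{3\sigma\log(2d/\delta^3)}{\delta^{5/2}\sqrt n}.
\]
\end{theorem}

Since $\omega(h)\le h$, the error is always $O(\sigma\log d/\sqrt n)$ for fixed $\delta$. Once $h$ is below the distance from $\lambda_1$ to the next distinct eigenvalue, $\omega(h)=0$ and the error is $O(\tau/\sqrt n)$. The estimator needs to know neither this distance nor the multiplicity of $\lambda_1$. The usual median device improves the dependence on the confidence level.

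\begin{corollary}\label{cor:median}
Let $t\ge1$ and $n\ge27t$. There is a one-pass estimator $\hat\lambda_{\rm med}$, using $O(d+t)$ space, such that with probability at least $1-e^{-t}$,
\[
|\hat\lambda_{\rm med}-\lambda_1|\le C\tau\sqrt{t/n}+C\,\omega\big(C\sigma\sqrt{t/n}\,\log d\big).
\]
\end{corollary}

We turn to the exact first-order error, and to the other eigenvalues. Fix $1\le p<d$ and put
\[
\Theta=[\theta_1,\dots,\theta_p],\qquad s_p=\lambda_1+\dots+\lambda_p,\qquad
\zeta_k=\tr(\Theta^TA_k\Theta).
\]
An oracle that knows $\Theta$ would estimate $s_p$ by averaging the $\zeta_k$. We let $V_k$ be a $d\times p$ matrix, write $\Pi_k$ for the orthogonal projection onto its column space, and update
\begin{equation}\label{block}
V_k=V_{k-1}-\gamma_k\Big(A_k-\frac{\rho_k}pI\Big)V_{k-1},\qquad\rho_k=\tr(\Pi_{k-1}A_k).
\end{equation}
This takes $O(dp)$ space, and for $p=1$ it is exactly \eqref{kras}. Given $m\ge1$ and $\gamma>0$, let $t_i=2m\cdot8^i$ and
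\begin{equation}\label{steps}
\gamma_k=\gamma\quad(k\le t_0),\qquad\gamma_k=4^{-i}\gamma\quad(t_{i-1}<k\le t_i,\ i\ge1).
\end{equation}
Then $\sum\gamma_k=\infty$, $\sum\gamma_k^2\le4m\gamma^2$ and $\gamma_k\le\gamma(2m/k)^{2/3}$. The steps do not depend on the final sample size.

For $n>2m$, let $i^*$ be the index with $t_{i^*-1}<n\le t_{i^*}$, and let $n_i=\min(t_i,n)$. Define
\begin{equation}\label{est2}
\hat s_n=\frac1{n-2m}\left[\sum_{k=2m+1}^n\rho_k-\sum_{i=1}^{i^*}\frac{4^i}\gamma
\log\left|\frac{\det(V_m^TV_{n_i})}{\det(V_m^TV_{n_{i-1}})}\right|\,\right].
\end{equation}

\begin{theorem}\label{thm:eff}
There are absolute constants $c,C$ with the following property. Let $\delta\in(0,1)$ and $g=\lambda_{p+1}-\lambda_p>0$. Assume
\begin{equation}\label{cond}
m\gamma g\ge2\log(dm),\qquad
\eps:=\frac{\gamma\sigma^2}g+m\gamma^2\tau^2\le\frac{c\,\delta^3}{p^4}.
\end{equation}
Then for each $n\ge4m$, with probability at least $1-\delta$,
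\begin{equation}\label{oracle}
\left|\hat s_n-\frac1{n-2m}\sum_{k=2m+1}^n\zeta_k\right|\le\frac\tau{\sqrt n}\Big(\frac mn\Big)^{1/6}
\end{equation}
and
\begin{equation}\label{vec}
\|\Pi_n-\Theta\Theta^T\|_F^2\le\frac{Cp\,\sigma^2\gamma_n}{\delta g}.
\end{equation}
\end{theorem}

To meet \eqref{cond}, put $L=2\log(dm)$ and $\eps_0=c\delta^3/p^4$. It suffices that
\begin{equation}\label{choice}
\gamma=\sqrt{\frac{\eps_0L}{m(\sigma^2+\tau^2L)}},\qquad
m\ge\frac{\sigma^2L+\tau^2L^2}{\eps_0\,g^2}.
\end{equation}
Indeed, these give $m\gamma g\ge L$, and hence $\eps\le m\gamma^2(\sigma^2/L+\tau^2)=\eps_0$. For a given $m$, this step does not involve $g$.

For $p=1$, the left side of \eqref{vec} is twice the alignment loss, so this loss is $O(n^{-2/3})$. That is faster than the rate in \cite{chen} but slower than the known optimal rate, and we record it only as a by-product. The new statement is \eqref{oracle}.

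\begin{corollary}\label{cor:clt}
Fix $p$, and let $d$ and the law of $A_1$ depend on $n$. Put $v^2=\operatorname{Var}(\zeta_1)$. Assume that $\tau=O(v)$, that $(\zeta_1-s_p)^2/v^2$ is uniformly integrable, and that
\[
\chi_n:=\frac{\sigma^2\log(dn)+\tau^2\log^2(dn)}{ng^2}\to0.
\]
Take $m=\lceil n\sqrt{\chi_n}\rceil$, $\delta=\chi_n^{1/7}$ and $\gamma$ as in \eqref{choice}. Then
\[
\sqrt n\,(\hat s_n-s_p)/v\to N(0,1)\quad\text{in distribution.}
\]
The same holds with $v$ replaced by the sample standard deviation of $\rho_{2m+1},\dots,\rho_n$.
\end{corollary}

Single eigenvalues are obtained by subtraction. Suppose $\lambda_q<\lambda_{q+1}=\dots=\lambda_p<\lambda_{p+1}$. Run \eqref{block} with $q$ and with $p$ columns on the same data, with the same $m$ and with \eqref{cond} holding for both. The difference of the two estimates, divided by $p-q$, estimates $\lambda_p$. With probability at least $1-2\delta$, it differs from the corresponding oracle average by at most twice the right side of \eqref{oracle}. To work from the top of the spectrum, replace $A_k$ by $-A_k$, which changes neither $\tau$ nor $\sigma$.

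If $A_k=X_kX_k^T$ and $\E\ip{X_1}x^4\le\kappa\ip{\Sigma x}x^2$ for all $x$, the Cauchy--Schwarz inequality gives
\[
\tau^2\le\kappa\|\Sigma\|^2,\qquad\sigma^2\le\kappa\|\Sigma\|\tr(\Sigma).
\]
Normal vectors have $\kappa=3$ and $\operatorname{Var}(\ip{X_1}{\theta_j}^2)=2\lambda_j^2$. Substituting in the two corollaries yields the following.

\begin{corollary}\label{cor:normal}
Let $X_k\sim N(0,\Sigma)$, where $\Sigma$ is not a multiple of $I$. Let $\lambda$ be the smallest or the largest eigenvalue, and let $g$ be its distance to the nearest different eigenvalue.
\begin{enumerate}
\item If $t\ge1$ and $n\ge Ct\|\Sigma\|\tr(\Sigma)g^{-2}\log^2d$, then with probability at least $1-e^{-t}$,
\[
|\hat\lambda_{\rm med}-\lambda|\le C\|\Sigma\|\sqrt{t/n}.
\]
\item If $\lambda$ is simple, $\|\Sigma\|=O(\min(\lambda,g))$ and $r(\Sigma)\log(dn)+\log^2(dn)=o(n)$, then the estimator $\hat\lambda_n$ given by Corollary \ref{cor:clt} with $p=1$ satisfies
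\[
\sqrt n\,(\hat\lambda_n-\lambda)/\lambda\to N(0,2)\quad\text{in distribution.}
\]
\end{enumerate}
\end{corollary}

Thus the factor $\tr(\Sigma)$ in the rate of \cite{chen} disappears. The variance $2\lambda^2/n$ is the Cram\'er--Rao bound even when all eigenvectors are known.

\section{Proof of the Theorems}

We use two standard facts. Square integrable martingale differences are orthogonal. Also, if $S_0,\dots,S_n$ is a nonnegative supermartingale, $k^*$ is a stopping time and $m\le n$, then
\begin{equation}\label{maximal}
\Prob\Big(k^*\le m,\ \max_{k^*\le k\le n}S_k>x\Big)\le\frac{\E[S_{k^*};k^*\le m]}x.
\end{equation}

\subsection{An arbitrary spectrum}

In this subsection we are in the setting of Theorem \ref{thm:free}. Thus
\[
n\gamma^2\sigma^2=\delta^3,\qquad\delta m\gamma h=\log(2d/\delta^3).
\]
Write $\omega=\omega(h)$ and $\Delta=\Sigma-\lambda_1I$. Then $0\preceq\Delta\preceq2\tau I$ and $2\tau\gamma\le1$. The conditional bias of $\rho_k$ and its average are
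\[
\nu_k=\E_{k-1}\rho_k-\lambda_1=\frac{\ip{\Delta V_{k-1}}{V_{k-1}}}{\|V_{k-1}\|^2}\in[0,2\tau],
\qquad\bar\nu=\frac1m\sum_{k=2m+1}^{3m}\nu_k.
\]
Our aim is to show that $\hat\nu_*$ is close to $\bar\nu$. Note that $\E_{k-1}\xi_k=(\Delta-\nu_kI)V_{k-1}$ and $\E_{k-1}\rho_k^2\le\tau^2$.

\begin{lemma}\label{lem:norm}
For every $\F_{k-1}$-measurable vector $x$,
\[
\E_{k-1}\|\xi_k\|^2\le\sigma^2\|V_{k-1}\|^2,\qquad
\E_{k-1}\ip x{\xi_k}^2\le\tau^2\|x\|^2\|V_{k-1}\|^2.
\]
Moreover, $\|V_k\|$ is nondecreasing and $\E_0\|V_n\|^2\le2\|V_0\|^2$.
\end{lemma}

\begin{proof}
We have $\xi_k=(I-\Pi_{k-1})A_kV_{k-1}$, so the first two bounds follow from \eqref{noise}. Since $\xi_k\perp V_{k-1}$, we get $\|V_k\|^2=\|V_{k-1}\|^2+\gamma^2\|\xi_k\|^2$. Finally, $(1+\gamma^2\sigma^2)^n\le e^{\delta^3}\le2$.
\end{proof}

After a predictable rescaling, the scheme has an almost linear drift. Put $\pi_k=\prod_{j\le k}(1+\gamma\nu_j)$, which is $\F_{k-1}$-measurable, and $W_k=V_k/\pi_k$. Then
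\begin{equation}\label{W}
W_k=(I-\gamma\Delta)W_{k-1}+\alpha_k\Delta W_{k-1}+N_k,
\end{equation}
where
\[
\alpha_k=\frac{\gamma^2\nu_k}{1+\gamma\nu_k}\in[0,2\tau\gamma^2],\qquad
N_k=-\frac\gamma{\pi_k}(\xi_k-\E_{k-1}\xi_k).
\]
By Lemma \ref{lem:norm} and $\pi_k\ge\pi_{k-1}$,
\begin{equation}\label{N}
\E_{k-1}\|N_k\|^2\le\gamma^2\sigma^2\|W_{k-1}\|^2,\qquad
\E_{k-1}\ip x{N_k}^2\le\gamma^2\tau^2\|x\|^2\|W_{k-1}\|^2.
\end{equation}

We first show that the iterate reaches the bottom of the spectrum by time $m$.

\begin{lemma}\label{lem:escape}
With probability at least $1-6\delta$, there is $k\le m$ with $\nu_k\le\delta h$.
\end{lemma}

\begin{proof}
Let $w_k=\|\E W_kW_k^T\|$, so that $w_0=1$. Let $x$ be a fixed unit vector. Since $A_k$ is independent of $W_{k-1}$,
\begin{equation}\label{Nfixed}
\E\ip x{N_k}^2\le2\gamma^2\E\ip{A_kx}{W_{k-1}}^2+2\gamma^2\tau^2\E\ip x{W_{k-1}}^2
\le4\gamma^2\sigma^2w_{k-1}.
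\end{equation}
The inner product of $x$ with the first two terms of \eqref{W} has $L^2$ norm at most $(1+4\gamma^2\tau^2)\sqrt{w_{k-1}}$. Hence
\[
w_k\le\big[(1+4\gamma^2\tau^2)^2+4\gamma^2\sigma^2\big]w_{k-1}\le e^{12\gamma^2\sigma^2}w_{k-1},
\]
and $w_k\le2$ for all $k\le n$.

As $\Delta\theta_1=0$, we have $\ip{\theta_1}{W_m-W_0}=\sum_{k\le m}\ip{\theta_1}{N_k}$. By \eqref{Nfixed}, its second moment is at most $8m\gamma^2\sigma^2\le3\delta^3$. So the three events
\[
|\ip{\theta_1}{W_m-W_0}|>\delta,\qquad|\ip{\theta_1}{W_0}|<2\delta,\qquad\|V_m\|^2>2d/\delta
\]
have probabilities at most $3\delta$, $2\delta$ and $\delta$. Outside them,
\[
\pi_m^2\le\|V_m\|^2/\ip{\theta_1}{W_m}^2\le2d/\delta^3.
\]
Since $x\le2\log(1+x)$ on $[0,1]$, this gives $\gamma\sum_{k\le m}\nu_k\le\log(2d/\delta^3)=\delta m\gamma h$.
\end{proof}

Next we show that it stays there. Let $P_0$ be the projection onto the span of the $\theta_j$ with $\lambda_j-\lambda_1\le h$, and let $P_1=I-P_0$.

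\begin{lemma}\label{lem:stay}
With probability at least $1-12\delta$,
\[
\|P_0V_m\|^2\ge\tfrac12\|V_m\|^2\qquad\text{and}\qquad\bar\nu\le\omega+\frac2{\delta m\gamma}.
\]
\end{lemma}

\begin{proof}
Put
\[
a_k=\frac{\|P_0V_k\|^2}{\|V_0\|^2},\quad b_k=\frac{\|P_1V_k\|^2}{\|V_0\|^2},\quad
\psi_k=\frac{\ip{(\Delta-\omega I)P_1V_k}{P_1V_k}}{\|V_k\|^2}\ge0,
\]
and $\ell_k=a_k+b_k$. By Lemma \ref{lem:norm}, $1\le\ell_k\le\ell_n$ and $\E\ell_n\le2$. By the definition of $P_0$,
\begin{equation}\label{nubounds}
hb_k/\ell_k\le\nu_{k+1}\le\omega+\psi_k.
\end{equation}
Therefore
\[
\frac{\E_k\ip{P_1V_k}{\xi_{k+1}}}{\|V_0\|^2}=\psi_k\ell_k-(\nu_{k+1}-\omega)b_k\ge\psi_ka_k\ge0.
\]
Also $\ip{P_0V_k}{\xi_{k+1}}=-\ip{P_1V_k}{\xi_{k+1}}$. Expanding the squares gives
\begin{equation}\label{ab}
\E_kb_{k+1}\le b_k+\gamma^2\sigma^2\ell_k,\qquad\E_ka_{k+1}\ge a_k+2\gamma\psi_ka_k.
\end{equation}

By the first inequality and $\E_k\ell_{k+1}\le(1+\gamma^2\sigma^2)\ell_k$, the process
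\[
S_k=b_k+\big[(1+\gamma^2\sigma^2)^{n-k}-1\big]\ell_k
\]
is a nonnegative supermartingale. Let $k^*$ be the first $k$ with $b_k\le\delta\ell_k$. Lemma \ref{lem:escape} and \eqref{nubounds} give $\Prob(k^*\le m)\ge1-6\delta$. On this event $S_{k^*}\le(\delta+2\delta^3)\ell_n$, so $\E[S_{k^*};k^*\le m]\le5\delta/2$. By \eqref{maximal}, with probability at least $1-11\delta$ we have $b_k\le1/2$ for all $m\le k\le n$. For these $k$ it follows that $a_k\ge\ell_k/2\ge1/2$.

Summing the second inequality in \eqref{ab} gives $\gamma\sum_{k<n}\E\psi_ka_k\le1$. So $\gamma\sum_{k<n}\psi_ka_k\le1/\delta$ with probability at least $1-\delta$. On both events, $\gamma\sum_{k=2m}^{n-1}\psi_k\le2/\delta$. The bound on $\bar\nu$ now follows from \eqref{nubounds}.
\end{proof}

The next lemma is the reason why $\tau$, and not $\sigma$, governs the error. Put
\[
u=\frac{V_m}{\|V_m\|},\qquad U_k=\frac{W_k}{\|W_m\|},\qquad f_j=\ip u{(I-\gamma\Delta)^ju}.
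\]

\begin{lemma}\label{lem:overlap}
For $m\le k\le n$, we have $\E\big(\ip u{U_k}-f_{k-m}\big)^2\le4n\gamma^2\tau^2$.
\end{lemma}

\begin{proof}
Since $0\le\alpha_k\le\gamma$, we have $\|I-(\gamma-\alpha_k)\Delta\|\le1$. So \eqref{W} and \eqref{N} give $\E\|U_k\|^2\le(1+\gamma^2\sigma^2)^{k-m}\le2$. Iterating \eqref{W} from $U_m=u$,
\[
\ip u{U_k}-f_{k-m}=\sum_{j=m+1}^k\alpha_j\ip{x_j}{\Delta U_{j-1}}
+\sum_{j=m+1}^k\frac{\ip{x_j}{N_j}}{\|W_m\|},
\]
where $x_j=(I-\gamma\Delta)^{k-j}u$ is $\F_m$-measurable and $\|x_j\|\le1$. The first sum has $L^2$ norm at most $4\sqrt2\,n\gamma^2\tau^2$. The second is a sum of martingale differences, and by \eqref{N} its $L^2$ norm is at most $\sqrt{2n}\,\gamma\tau$. Since $\sqrt n\,\gamma\tau\le\delta^{3/2}\le1/64$, the total is at most $2\sqrt n\,\gamma\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $z=2\gamma\tau\sqrt{n/\delta}=2\delta\tau/\sigma\le1/8$. By Lemma \ref{lem:overlap} and Chebyshev's inequality, with probability at least $1-3\delta$,
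\[
|\ip u{U_{2m}}-f_m|\le z,\quad|\ip u{U_{3m}}-f_{2m}|\le z,\quad
\Big|\frac1m\sum_{k=2m+1}^{3m}\rho_k-\lambda_1-\bar\nu\Big|\le\frac{\sqrt3\,\tau}{\sqrt{\delta n}}.
\]
Intersect this event with that of Lemma \ref{lem:stay}. The intersection has probability at least $1-15\delta$, and it suffices to show that on it
\begin{equation}\label{goal}
|\hat\nu_*-\bar\nu|\le\frac{97\,\tau}{\sqrt{\delta n}}+\frac{9\omega}\delta.
\end{equation}

Suppose first that $m\gamma\omega>1/4$. Both $\hat\nu_*$ and $\bar\nu$ lie in $[0,\omega+2/(\delta m\gamma)]\subset[0,9\omega/\delta]$, so \eqref{goal} holds.

Now suppose that $m\gamma\omega\le1/4$. Expanding $u$ in the eigenbasis gives
\[
f_{2m}\ge\|P_0u\|^2(1-2m\gamma\omega)\ge\tfrac14,\qquad
0\le f_m-f_{2m}\le m\gamma\omega+e^{-m\gamma h}.
\]
Here $e^{-m\gamma h}\le\delta^3/(2d)\le z/1000$, because $\sigma\le\sqrt d\,\tau$. In particular, $\ip u{U_{2m}}$ and $\ip u{U_{3m}}$ are at least $1/8$. Since $\ip{V_m}{V_k}=\|V_m\|\|W_m\|\pi_k\ip u{U_k}$,
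\[
m\gamma\hat\nu=\sum_{k=2m+1}^{3m}\log(1+\gamma\nu_k)+\log\frac{\ip u{U_{3m}}}{\ip u{U_{2m}}}.
\]
The sum differs from $m\gamma\bar\nu$ by at most $2m\gamma^2\tau^2\le z/500$. The last term is at most $8(2z+m\gamma\omega+z/1000)$ in absolute value. As $z/(m\gamma)=6\tau/\sqrt{\delta n}$, we obtain
\[
|\hat\nu-\bar\nu|\le\frac{97\,\tau}{\sqrt{\delta n}}+8\omega.
\]
Projection onto $[0,2/(\delta m\gamma)]$ is $1$-Lipschitz and moves $\bar\nu$ by at most $\omega$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:median}]
Cut the stream into $b=\lceil8t\rceil\le9t$ consecutive blocks of length $3\lfloor n/(3b)\rfloor\ge n/(18t)$. On each block compute \eqref{est1} from a fresh start with $\delta=1/60$, and return a median of the results. Each block violates the bound of Theorem \ref{thm:free} with probability at most $1/4$, independently of the others. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-b/8}\le e^{-t}$.
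\end{proof}

\subsection{Comparison with the oracle}

We now work in the setting of Theorem \ref{thm:eff}. The constants $C$ below do not depend on $c$, which we take sufficiently small. Put
\[
P=I-\Theta\Theta^T,\quad\Lambda=\Theta^T\Sigma\Theta,\quad\Delta=(\Sigma-\lambda_pI)P,\quad
B_k=A_k-\frac{\rho_k}pI,\quad K=\frac{4p^3}{\delta^2}.
\]
Then $gP\preceq\Delta\preceq2\tau P$, $2\tau\gamma\le2\sqrt\eps\le1$ and $\E_{k-1}(\rho_k/p)^2\le\tau^2$. Also $1\le(m\gamma g)^2\le4m\eps$, so $m\ge K$. The matrix $Q=\E[A_1\Theta\Theta^TA_1]$ satisfies
\begin{equation}\label{Q}
\|Q\|\le p\tau^2,\qquad\tr Q\le p\sigma^2.
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $s\in\{0,m\}$ and $\Phi_{s,k}=\prod_{j=s+1}^k(1-g\gamma_j)$. If $b\ge0$ and $x_k\le(1-g\gamma_k)x_{k-1}+b\gamma_k^2$ for all $k>s$, then
\[
x_k\le\Phi_{s,k}\,x_s+8b\gamma_k/g.
\]
Moreover, $\Phi_{s,k}\le64\tau^2\gamma_k/(gdm)$ for $k\ge s+m$.
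\end{lemma}

\begin{proof}
Let $u_0=0$ and $u_k=(1-g\gamma_k)u_{k-1}+\gamma_k^2$. Then $x_k\le\Phi_{s,k}x_s+bu_k$, and $u_k\le\gamma/g$ for $k\le t_0$.

On $(t_{i-1},t_i]$ the step is $\eta=4^{-i}\gamma$, and each step multiplies $u_k-\eta/g$ by $1-g\eta$. Also $g\eta(t_i-t_{i-1})=\frac742^im\gamma g\ge\frac72$. So if $u_{t_{i-1}}\le8\eta/g$, then $u_k\le8\eta/g$ on the whole interval, and $u_{t_i}\le(1+7e^{-7/2})\eta/g\le2\eta/g$. This is the hypothesis for the next interval. By induction, $u_k\le8\gamma_k/g$ for all $k$.

For the last claim, \eqref{cond} gives $\Phi_{s,s+m}\le(dm)^{-2}$ and $u_{s+m}\ge\gamma/(2g)\ge1/(8\tau^2m)$. Since $u_k\ge u_{s+m}\prod_{j=s+m+1}^k(1-g\gamma_j)$, we get $\Phi_{s,k}\le8\tau^2m(dm)^{-2}u_k$.
\end{proof}

We follow the scheme on a decreasing sequence of events $\Omega_k\in\F_k$ on which $\Theta^TV_k$ is invertible. Let
\[
\Omega_0=\{\|(\Theta^TV_0)^{-1}\|_F^2\le K\}.
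\]
On $\Omega_{k-1}$ define
\begin{gather*}
Z_{k-1}=V_{k-1}(\Theta^TV_{k-1})^{-1}=\Theta+T_{k-1},\qquad T_{k-1}=PZ_{k-1},\\
G_k=\Theta^TB_kZ_{k-1},\qquad q_k=\E_{k-1}\|G_k\|_F^2.
\end{gather*}
Outside $\Omega_{k-1}$, set $T_{k-1}$, $G_k$ and $q_k$ to zero. Let
\[
\Omega_k'=\Omega_{k-1}\cap\Big\{\sum_{j\le k}\gamma_j^2q_j\le\tfrac1{28}\Big\}\in\F_{k-1},\qquad
\Omega_k=\Omega_k'\cap\big\{\gamma_k\|G_k\|_F\le\tfrac12\big\}.
\]
On $\Omega_{k-1}$ we have
\begin{equation}\label{top}
\Theta^TV_k=(I-\gamma_kG_k)\,\Theta^TV_{k-1},
\end{equation}
so $\Theta^TV_k$ is indeed invertible on $\Omega_k$.

The next lemma says that the total size of the error $T_k$ is governed by $\sigma$, while its size in any one direction is governed by $\tau$.

\begin{lemma}\label{lem:moments}
We have
\begin{align}
\|\E T_kT_k^T\|&\le CK\Phi_{0,k}+Cp\tau^2\gamma/g&&(k\ge0),\label{m0}\\
\|\E T_kT_k^T\|&\le Cp\tau^2\gamma_k/g&&(k\ge m),\label{m1}\\
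\E\|T_k\|_F^2&\le Cp\sigma^2\gamma_k/g&&(k\ge m),\label{m2}\\
\E\big[\|T_m^TT_k\|_F^2;\|T_m\|_F\le1\big]&\le Cp^2\eps\tau^2\gamma_k/g&&(k\ge2m).\label{m3}
\end{align}
\end{lemma}

\begin{proof}
Write $T=T_{k-1}$ and $Z=Z_{k-1}$. On $\Omega_{k-1}$ put
\[
H=PB_kZ-TG_k=PA_kZ-T\Theta^TA_kZ.
\]
The terms with $\rho_k$ cancel because $PZ=T$ and $\Theta^TZ=I$. Thus
\begin{equation}\label{EH}
\E_{k-1}H=\Sigma T-T\Lambda=\Delta T+T(\lambda_pI-\Lambda).
\end{equation}
On $\Omega_k$, the matrix $R=(I-\gamma_kG_k)^{-1}$ satisfies $\|R\|\le2$ and $\|R-I\|\le2\gamma_k\|G_k\|_F$. By \eqref{top},
\[
T_k=(T-\gamma_kPB_kZ)R=T-\gamma_kHR.
\]
Fix $x$ with $Px=x$, and put $y=T^Tx$ and $y'=H^Tx$. On $\Omega_k$ we get
\begin{equation}\label{onestep}
\|T_k^Tx\|^2\le\|y\|^2-2\gamma_k\ip y{y'}+4\gamma_k^2\|y\|\|y'\|\|G_k\|_F+4\gamma_k^2\|y'\|^2.
\end{equation}
The right side is at least $\|y-\gamma_ky'\|^2\ge0$, and $T_k=0$ outside $\Omega_k$. So \eqref{onestep} holds on all of $\Omega_k'$.

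Since $\|y'\|\le\|Z^TB_kx\|+\|y\|\|G_k\|_F$, the last two terms of \eqref{onestep} add up to at most
\[
10\gamma_k^2\|Z^TB_kx\|^2+14\gamma_k^2\|y\|^2\|G_k\|_F^2.
\]
We take $\E_{k-1}$ on $\Omega_k'$, write $\tilde y=T^T(I-\gamma_k\Delta)x$, and use three bounds.
\begin{itemize}
\item By \eqref{EH} and $\Lambda\preceq\lambda_pI$, we have $\|y\|^2-2\gamma_k\ip y{\E_{k-1}y'}\le\|\tilde y\|^2$.
\item Since $\|y\|^2\le2\|\tilde y\|^2+2\gamma_k^2\|T^T\Delta x\|^2$ and $28\gamma_k^2q_k\le1$,
\[
14\gamma_k^2q_k\|y\|^2\le28\gamma_k^2q_k\|\tilde y\|^2+\gamma_k^2\|T^T\Delta x\|^2.
\]
\item We have $Z^TB_kx=\Theta^TA_kx+T^TA_kx-(\rho_k/p)y$, so its squared norm is at most three times the sum of the three squared norms.
\end{itemize}
The result is
\begin{align*}
\E_{k-1}\|T_k^Tx\|^2\le{}&(1+28\gamma_k^2q_k)\|\tilde y\|^2+\gamma_k^2\|T^T\Delta x\|^2\\
&+30\gamma_k^2\big(\ip{Qx}x+\E_{k-1}\|T^TA_kx\|^2+\tau^2\|T^Tx\|^2\big).
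\end{align*}
This also holds outside $\Omega_k'$, where the left side is zero.

To absorb the random factor, put $\beta_k=\prod_{j\le k}(1+28\gamma_j^2q_j)^{-1}$. It is $\F_{k-1}$-measurable, $\beta_k\le\beta_{k-1}\le1$, and $\beta_k\ge1/e$ on $\Omega_k$. Let either $M_k=\E[\beta_kT_kT_k^T]$ and $s=0$, or $M_k=\E_m[\beta_kT_kT_k^T]$ and $s=m$. Multiply the last display by $\beta_k$ and take the corresponding expectation. For $k>s$, with $M=M_{k-1}$, we obtain
\[
M_k\preceq(I-\gamma_k\Delta)M(I-\gamma_k\Delta)+\gamma_k^2\Delta M\Delta
+30\gamma_k^2P\big(Q+\mathcal A(M)+\tau^2M\big)P.
\]
Here $\mathcal A$ is the linear map defined on deterministic matrices by $\mathcal A(M)=\E[A_1MA_1]$, and we used that $A_k$ is independent of $\F_{k-1}$.

For $M\succeq0$ we have $\|\mathcal A(M)\|\le\sigma^2\|M\|$ and $\tr\mathcal A(M)\le\sigma^2\tr M$. Also $M=PMP$, $\|(I-\gamma_k\Delta)P\|\le1-g\gamma_k$, and for $68\eps\le1$,
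\[
(1-g\gamma_k)^2+\gamma_k^2(34\tau^2+30\sigma^2)\le1-2g\gamma_k+68\gamma_k^2\sigma^2\le1-g\gamma_k.
\]
With \eqref{Q}, this yields
\begin{align*}
\|M_k\|&\le(1-g\gamma_k)\|M_{k-1}\|+30p\tau^2\gamma_k^2,\\
\tr M_k&\le(1-g\gamma_k)\tr M_{k-1}+30p\sigma^2\gamma_k^2.
\end{align*}

Take $s=0$. Since $PV_0$ and $\Theta^TV_0$ are independent, $M_0=\E[\|(\Theta^TV_0)^{-1}\|_F^2;\Omega_0]\,P$. So $\|M_0\|\le K$ and $\tr M_0\le Kd$. Now Lemma \ref{lem:scalar}, $K\le m$ and $\E T_kT_k^T\preceq eM_k$ give \eqref{m0}, \eqref{m1} and \eqref{m2}.

Take $s=m$. On $\{\|T_m\|_F\le1\}$ we have $\|M_m\|\le1$. So for $k\ge2m$, Lemma \ref{lem:scalar} gives on this event
\[
\E_m\|T_m^TT_k\|_F^2\le e\|T_m\|_F^2\|M_k\|\le C\|T_m\|_F^2\,p\tau^2\gamma_k/g.
\]
By \eqref{m2}, $\E\|T_m\|_F^2\le Cp\eps$, and \eqref{m3} follows.
\end{proof}

\begin{lemma}\label{lem:exit}
For $k>m$ we have $\E q_k\le Cp^2\tau^2$. For every $n$, $\Prob(\Omega_n^c)\le\delta/2+Cc\delta$.
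\end{lemma}

\begin{proof}
From $G_k=\Theta^TB_k\Theta+\Theta^TA_kT_{k-1}$ on $\Omega_{k-1}$, and from \eqref{Q},
\[
\E q_k\le8p^2\tau^2+2\tr\big(Q\,\E T_{k-1}T_{k-1}^T\big)\le8p^2\tau^2+2p\sigma^2\|\E T_{k-1}T_{k-1}^T\|.
\]
The first claim follows from \eqref{m1} and $\gamma\sigma^2/g\le1$. Next, $\sum_kg\gamma_k\Phi_{0,k-1}\le1$ by telescoping. So \eqref{m0} gives
\[
\sum_{k\ge1}\gamma_k^2\E q_k\le Cp^2\tau^2m\gamma^2+CpK\frac{\gamma\sigma^2}g\le\frac{Cp^4\eps}{\delta^2}\le Cc\delta.
\]
On $\Omega_0\setminus\Omega_n$, either $\sum_k\gamma_k^2q_k>1/28$ or $\sum_k\gamma_k^2\|G_k\|_F^2>1/4$. By Markov's inequality this has probability at most $Cc\delta$.

Finally, the norm of the $j$th row of $(\Theta^TV_0)^{-1}$ is the reciprocal of the distance from the $j$th column of $\Theta^TV_0$ to the span of the other columns. This distance is distributed as $|N(0,1)|$, so it is below $\delta/(2p)$ with probability at most $\delta/(2p)$. A union bound gives $\Prob(\Omega_0^c)\le\delta/2$.
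\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Put $J_k=T_m^TT_k$ and
\[
\mathcal E=\Omega_n\cap\{\|T_m\|_F\le1\}\cap\big\{\|J_{n_i}\|_F\le\tfrac12\text{ for }0\le i\le i^*\big\}.
\]
Since $\gamma_{n_i}=4^{-i}\gamma$, Lemma \ref{lem:exit} together with \eqref{m2} and \eqref{m3} gives
\[
\Prob(\mathcal E^c)\le\delta/2+Cc\delta+Cp\eps+Cp^2\eps^2\le\delta/2+Cc\delta.
\]

For a $p\times p$ matrix $Y$ with $\|Y\|_F\le1/2$, the series for the logarithm and the bound $|\tr Y^j|\le\|Y\|_F^j$, $j\ge2$, give
\begin{equation}\label{logdet}
|\log\det(I+Y)-\tr Y|\le\|Y\|_F^2,\qquad|\log\det(I+Y)|\le2\sqrt p\,\|Y\|_F.
\end{equation}

We work on $\mathcal E$. There $V_m^TV_k=(\Theta^TV_m)^T(I+J_k)(\Theta^TV_k)$ for $k\le n$. Put $\phi_i=\log\det(I+J_{n_i})$. By \eqref{top},
\[
\log\left|\frac{\det(V_m^TV_{n_i})}{\det(V_m^TV_{n_{i-1}})}\right|
=\sum_{k=n_{i-1}+1}^{n_i}\log\det(I-\gamma_kG_k)+\phi_i-\phi_{i-1}.
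\]
Moreover, $\tr G_k=\zeta_k+\tr(\Theta^TA_kT_{k-1})-\rho_k$. When we substitute these identities in \eqref{est2} and use \eqref{logdet}, the Rayleigh quotients cancel:
\[
(n-2m)\hat s_n-\sum_{k=2m+1}^n\zeta_k=R_1+R_2-R_3,
\]
where
\[
R_1=\sum_{k=2m+1}^n\tr(\Theta^TA_kT_{k-1}),\quad
|R_2|\le\sum_{k=2m+1}^n\gamma_k\|G_k\|_F^2,\quad
R_3=\sum_{i=1}^{i^*}\frac{4^i}\gamma(\phi_i-\phi_{i-1}).
\]
We compare each term with $D=\tau m^{1/6}n^{1/3}$, using $\sum_{k\le n}\gamma_k\le C\gamma m^{2/3}n^{1/3}$.

The sum $R_1$ is defined on the whole probability space. Its terms are martingale differences, because $\Theta^T\Sigma P=0$, and their conditional second moments are at most $p\tau^2\|T_{k-1}\|_F^2$. By \eqref{m2} and $m\le n$,
\[
\E R_1^2\le Cp^2\eps\tau^2m^{2/3}n^{1/3}\le Cp^2\eps D^2.
\]
By Lemma \ref{lem:exit} and $\gamma\tau\le\sqrt{\eps/m}$,
\[
\E[|R_2|;\mathcal E]\le Cp^2\tau^2\gamma m^{2/3}n^{1/3}\le Cp^2\sqrt\eps\,D.
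\]
By \eqref{logdet} and \eqref{m3}, $\E[|\phi_i|;\mathcal E]\le Cp^{3/2}\sqrt\eps\,\tau\,2^{-i}\sqrt{\gamma/g}$. Since $1/(\gamma g)\le m$ and $2^{i^*}\le2(n/m)^{1/3}$,
\[
\E[|R_3|;\mathcal E]\le Cp^{3/2}\sqrt\eps\,\tau\frac{2^{i^*}}{\sqrt{\gamma g}}\le Cp^{3/2}\sqrt\eps\,D.
\]
Now $p^2\sqrt\eps\le\sqrt c\,\delta$, so Markov's inequality gives
\[
\Prob\big(\mathcal E\cap\{|R_1+R_2-R_3|>D/2\}\big)\le C\sqrt c\,\delta.
\]
Dividing by $n-2m\ge n/2$, we see that for small $c$, both $\mathcal E$ and \eqref{oracle} hold with probability at least $1-3\delta/4$.

Finally, on $\Omega_k$,
\begin{equation}\label{proj}
\|\Pi_k-\Theta\Theta^T\|_F^2=2\tr(P\Pi_k)=2\tr\big(T_k(I+T_k^TT_k)^{-1}T_k^T\big)\le2\|T_k\|_F^2.
\end{equation}
By \eqref{m2} and Markov's inequality, \eqref{vec} holds outside a further event of probability $\delta/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
We have $\delta\to0$ and $m/n\to0$. The lower bound on $m$ in \eqref{choice} is $O(n\chi_n^{4/7})=o(m)$, so Theorem \ref{thm:eff} applies for large $n$. The right side of \eqref{oracle} is $o(v/\sqrt n)$. Lindeberg's theorem for the $\zeta_k$ then gives the first claim.

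The matrix $\Pi_{k-1}-\Theta\Theta^T$ has rank at most $2p$. Its spectral decomposition, Minkowski's inequality and \eqref{proj} give
\[
\E_{k-1}(\rho_k-\zeta_k)^2\le4p\tau^2\|T_{k-1}\|_F^2\quad\text{on }\Omega_{k-1}.
\]
By \eqref{m2}, $\E[(\rho_k-\zeta_k)^2;\Omega_n]\le Cp^2\eps\tau^2=o(v^2)$, uniformly in $2m<k\le n$. Since $\Prob(\Omega_n)\to1$, the sample standard deviations of the $\rho_k$ and of the $\zeta_k$ differ by $o(v)$ in probability. The latter, divided by $v$, tends to $1$ by the weak law of large numbers for uniformly integrable arrays.
\end{proof}

\section{Example}

We test the results analytically on the model
\[
X_k\sim N(0,I-a\theta\theta^T),\qquad\|\theta\|=1,\quad0<a\le\tfrac12.
\]
Here $\lambda_1=1-a$, the gap is $a$, and we may take $\tau^2=3$ and $\sigma^2=3d$. For fixed $\delta$, Theorem \ref{thm:free} gives the error $O(n^{-1/2}+a)$ for all $a$, and $O(n^{-1/2})$ once $a$ exceeds a constant multiple of $\sqrt{d/n}\,\log d$.

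The next proposition shows that the term $\omega(h)$ cannot be dropped, and that neither a Rayleigh quotient nor offline PCA attains our rate. The three facts are versions of known ones \cite{omh,vl,paul}, and we include short proofs. The testing tools can be found in \cite[Chapter 2]{tsy}.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item Let $a\le\min(\frac12,\frac14\sqrt{d/n})$. For every estimator of $\lambda_1$ there are $a'\in\{a/2,a\}$ and $\theta$ such that, under $\Sigma=I-a'\theta\theta^T$, its error is at least $a/4$ with probability at least $1/3$.
\item Let $a=1/2$ and $C\le d\le n$. For every estimator $\hat u$ with $\|\hat u\|=1$ there is $\theta$ such that $\ip{\Sigma\hat u}{\hat u}-\lambda_1\ge cd/n$ with probability at least $1/2$.
\item Let $a=1/2$, $d\le n$ and $d/\sqrt n\to\infty$. With probability tending to $1$, the smallest eigenvalue of $\bar A=n^{-1}\sum_kX_kX_k^T$ is at most $\lambda_1-d/(9n)$.
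\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\theta,\theta'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $\Prob_{a'}$ be the law of the sample, averaged over $\theta$. For $a'\le a$, a Gaussian integral gives
\[
1+\chi^2(\Prob_{a'},\Prob_0)=\E\big(1-a'^2\ip\theta{\theta'}^2\big)^{-n/2}
\le\E e^{na^2\ip\theta{\theta'}^2}\le\Big(1-\frac{2na^2}d\Big)^{-1/2}\le\sqrt{8/7}.
\]
We used that $\ip\theta{\theta'}$ is sub-Gaussian with variance proxy $1/d$. So $\Prob_a$ and $\Prob_{a/2}$ are each within $0.14$ of $\Prob_0$ in total variation. Every test between them therefore has average error at least $0.36$. An estimate with error below $a/4$ identifies $a'$, which proves the claim.

(2) By the Varshamov--Gilbert bound, there are at least $e^{c_0d}$ unit vectors $w_i\perp e_1$ at mutual distance at least $1/2$, where $c_0\in(0,1]$ is absolute. Put $s^2=c_0d/(4n)$ and $\theta^{(i)}=\sqrt{1-s^2}\,e_1+sw_i$. The squared sine of the angle between two of these vectors lies in $[s^2/8,4s^2]$. The Kullback--Leibler divergence between the two samples is $n/4$ times this squared sine, hence at most $c_0d/4$. The sine is a metric on lines, so Fano's inequality gives an $i$ for which $1-\ip{\hat u}{\theta^{(i)}}^2\ge s^2/32$ with probability at least $1/2$. It remains to note that $\ip{\Sigma\hat u}{\hat u}-\lambda_1=\frac12(1-\ip{\hat u}\theta^2)$.

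(3) Let $S=\bar A-\lambda_{\min}(\bar A)I$ and $P=I-\theta\theta^T$. Since $S^2\preceq\|\bar A\|S$,
\[
\ip{\bar A\theta}\theta-\lambda_{\min}(\bar A)\ge\frac{\|S\theta\|^2}{\|\bar A\|}\ge\frac{\|P\bar A\theta\|^2}{\|\bar A\|}.
\]
Given the variables $\ip{X_k}\theta$, the vector $P\bar A\theta$ has law $N(0,n^{-1}\ip{\bar A\theta}\theta P)$. Hence, in probability, $\ip{\bar A\theta}\theta=\frac12+O(n^{-1/2})$ and $\|P\bar A\theta\|^2=(1+o(1))d/(2n)$. An $n\times d$ standard normal matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. So $\|\bar A\|\le4+o(1)$ in probability, and the claim follows.
\end{proof}

\section{Conclusion}

One stored iterate is enough to remove the dimension from the eigenvalue rate of Krasulina's scheme, and to make the estimator efficient. We end with a comparison and with the limits of the results.

\begin{enumerate}
\item It was asked in \cite{chen} whether the scheme can match the offline rate. For the eigenvalue, Table \ref{tab} shows that the corrected scheme matches standard PCA when $d=O(\sqrt n)$, and has a strictly better rate when $\sqrt n\ll d\ll n/\log n$.

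\begin{table}[ht]
\centering
\small
\caption{Error for a simple extreme eigenvalue. The data are normal, and all eigenvalues and the gap are of order one.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Scheme&Error&Setting\\
\hline
Standard PCA&$n^{-1/2}+d/n$&Offline\\
\hline
Bias reduction \cite{kolt}&$n^{-1/2}$ if $d\le n^\alpha$, $\alpha<1$&Offline\\
\hline
Krasulina, as stated in \cite{chen}&$d/\sqrt n$&$O(d)$ space\\
\hline
Rayleigh quotient on fresh data&$n^{-1/2}+d/n$ at best&$O(d)$ space\\
\hline
Corrected Krasulina&$n^{-1/2}$ if $d\log n=o(n)$&$O(d)$ space\\
\hline
\end{tabular}
\end{table}

\item In the example of Section 4, the rate $n^{-1/2}$ is impossible for gaps $n^{-1/2}\ll a\le\frac14\sqrt{d/n}$. We attain it for gaps that exceed $\sqrt{d/n}$ by a logarithmic factor. Our results do not settle the window in between.

\item Our theorems are for specific step sizes, and not for every sequence with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Theorem \ref{thm:free} needs an upper bound on $\sigma$. Theorem \ref{thm:eff} also needs a bound on $\tau$ and a long enough initial phase.

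\item The condition $\tau=O(v)$ in Corollary \ref{cor:clt} is automatic for the largest eigenvalue of normal data. For the smallest eigenvalue it means a bounded condition number. It would be useful to know how far this can be relaxed in $O(d)$ space.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{azl} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. In \emph{FOCS}, 2017.

\bibitem{bdf} A.~Balsubramani, S.~Dasgupta and Y.~Freund. The fast convergence of incremental PCA. In \emph{NIPS}, 2013.

\bibitem{ck} W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem{chen} J.~Chen. Convergence rate of Krasulina estimator. arXiv preprint, August 2018.

\bibitem{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

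\bibitem{gkty} A.~Gu, S.~Kumar, K.~Tian and C.~Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

\bibitem{hnw} D.~Huang, J.~Niles-Weed and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In \emph{COLT}, 2021.

\bibitem{jain} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli and A.~Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{COLT}, 2016.

\bibitem{kolt} V.~Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

\bibitem{kln} V.~Koltchinskii, M.~L\"offler and R.~Nickl. Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48, 2020.

\bibitem{kras} T.~P. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. \emph{USSR Comput. Math. Math. Phys.} 9, 1969.

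\bibitem{kps} S.~Kumar, S.~Pandey and P.~Sarkar. Beyond sin-squared error: linear-time entrywise uncertainty quantification for streaming PCA. arXiv:2506.12655, 2025.

\bibitem{lw} L.-H. Lim and J.~Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. \emph{SIAM Review} 59, 2017.

\bibitem{nu} M.~P. Nightingale and C.~J. Umrigar. Monte Carlo eigenvalue methods in quantum mechanics and statistical mechanics. arXiv:cond-mat/9804288, 1998.

\bibitem{ok} E.~Oja and J.~Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. \emph{J. Math. Anal. Appl.} 106, 1985.

\bibitem{omh} A.~Onatski, M.~J. Moreira and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.

\bibitem{paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.

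\bibitem{prs} T.~Pham, A.~Rinaldo and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

\bibitem{pj} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.

\bibitem{tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vl} V.~Q. Vu and J.~Lei. Minimax rates of estimation for sparse PCA in high dimensions. In \emph{AISTATS}, 2012.

\bibitem{xl} H.~Xu and H.~Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.

\end{thebibliography}

\end{document}
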